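# Spectral Thresholds for an Implicit Complementarity Problem and its Modulus-based Multisplitting Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the Lipschitz matrix $N$ of the obstacle in an implicit complementarity problem may be, for a given $H_+$-matrix $M$. Unless $M$ is diagonal, no bound on $\rho(N)$ alone ensures uniqueness. The exact bound on $\|N\|_2$ is $1/\Gamma(M)$, where $\Gamma(M)$ is the largest norm of a discrete harmonic extension. Below it, $H$-compatible modulus-based multisplitting methods with $\Omega\ge\operatorname{diag}(M)$ converge if enough inner steps are taken. Although $\Gamma(M)$ is NP-hard to compute, we show that for every $M$-matrix linear programming determines it within a factor of two, and that both constants in this estimate are best possible. For the five-point matrix on the unit square and symmetric $N$, the critical value of $\rho(N)$ is $(2+o(1))\,h\sqrt{\pi\log(1/h)}$ as the mesh size $h$ tends to zero. The best bound in terms of the condition number is $\sin(\pi h)$.

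**AMS subject classifications:** 90C33, 65H10, 15B48, 60J45

**Key words:** Implicit complementarity problem, modulus-based multisplitting, uniqueness threshold, $M$-matrix, Green function.

## 1. Introduction

An obstacle that moves with the unknown state leads, after discretisation, to an implicit complementarity problem. A basic way to solve it is to freeze the obstacle, solve a linear complementarity problem, and repeat [16]. Hong & Li [11] used modulus-based splittings [1] for the inner problem, and their convergence theory was developed further in Ref. [18]. Following Bai & Zhang [2], Li & Hong [13] introduced a parallel version, the modulus-based synchronous multisplitting (MSM) method.

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the problem ICP$(q,M)$ asks for $u$ with

$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0. \tag{1.1}$$

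We call a nonnegative matrix $N$ a *majorant* of $m$ if

$$|m(u)-m(v)|\le N|u-v|\quad\text{for all }u,v\in\mathbb R^n. \tag{1.2}$$

A distinctive feature of Theorem 4.2 in Ref. [13] is that $m$ enters its hypothesis only through the spectral radius $\rho(N)$. This suggests a question: *for a given matrix $M$, such as the five-point matrix used there, what is the largest admissible value of $\rho(N)$?*

For unrestricted $N$ and non-diagonal $M$ we show that even $\rho(N)=0$ is not admissible, so that theorem needs a further hypothesis. A natural one is symmetry of $N$, which gives $\rho(N)=\|N\|_2$. Let $\lambda_*(M)$ be the supremum of those $\lambda$ such that (1.1) has exactly one solution for every $q$ and every $m$ having a symmetric majorant with $\rho(N)\le\lambda$.

The closest earlier results known to us concern quasi-variational inequalities. Let $M$ be symmetric positive definite with condition number $\kappa$. Nesterov & Scrimali [15] obtain unique solvability when the Euclidean Lipschitz constant of $m$ is below $1/\kappa$. Wachsmuth [17] improves this to $2\sqrt\kappa/(1+\kappa)$, and shows that his bound is optimal when the matrix and the convex constraint set may both be chosen adversely. This does not determine the threshold for a prescribed matrix in (1.1).

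We show that for $M$-matrices the threshold is governed by the diagonal of $M^{-1}$. Theorem 4.3 locates the threshold for $\|N\|_2$ within a factor of two, without any symmetry assumption on $M$. Theorem 5.1 gives its exact asymptotics, and those of $\lambda_*$, for the difference Laplacian on a bounded convex domain in dimension $d\ge2$. On the unit square,

$$\lambda_*(M)\sim 2h\sqrt{\pi\log(1/h)},$$

which exceeds the bound of Ref. [17] by an unbounded factor.

Several of our tools have classical sources. Lipschitz constants in complementarity problems are commonly expressed as maxima over selections of rows, as in Ref. [5]. Our general upper estimate is a Schur test. The lower estimate uses a sparse random contact set, suggested by the perforated domains of Cioranescu & Murat [6], with a first-entrance argument akin to that of Benjamini, Pemantle & Peres [3]. The resulting criterion resembles Muckenhoupt's criterion for Hardy's inequality [14].

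Section 2 collects facts about harmonic extensions, and Section 3 recalls the MSM method. The general thresholds are established in Section 4, and evaluated for model problems in Section 5.

## 2. Preliminaries

Inequalities and absolute values are taken entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $e_a$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\mathbf 1_A$ for the indicator of an index set $A$.

An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle M\rangle$ has diagonal entries $|M_{ii}|$ and off-diagonal entries $-|M_{ij}|$. An $H_+$-matrix has a positive diagonal, and its comparison matrix is an $M$-matrix. We use the following standard facts [4, 7, 8].

- A matrix with nonpositive off-diagonal entries is an $M$-matrix if it maps some positive vector to a positive vector.
- Both classes are inherited by principal submatrices, and every $M$-matrix is an $H_+$-matrix.
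- If $M$ is an $H_+$-matrix, then $|M^{-1}|\le\langle M\rangle^{-1}$, and every linear complementarity problem with matrix $M$ has exactly one solution.

Let $M$ be an $H_+$-matrix, $A\subseteq\{1,\dots,n\}$, and $B$ the complement of $A$. The *harmonic extension* $P_A$ is defined by

$$(P_Ay)_A=y_A,\qquad (MP_Ay)_B=0.$$

Thus $(P_Ay)_B=-M_{BB}^{-1}M_{BA}\,y_A$, and $P_Ay$ depends only on $y_A$. We put

$$\Gamma(M)=\max_A\|P_A\|,\quad\text{so that}\quad \Gamma(M)^2=1+\max_A\|M_{BB}^{-1}M_{BA}\|^2, \tag{2.1}$$

where empty blocks have norm zero. In particular, $\Gamma(M)>1$ unless $M$ is diagonal.

For a fixed obstacle $\psi$, let $S_q(\psi)$ be the unique $u$ with $\min(u-\psi,\,Mu+q)=0$. The solutions of (1.1) are exactly the fixed points of $S_q\circ m$.

**Lemma 2.1.** *If $M$ is an $H_+$-matrix, then $\|S_q(\psi)-S_q(\psi')\|\le\Gamma(M)\|\psi-\psi'\|$.*

*Proof.* For each $A$, the equations $u_A=\psi_A$ and $(Mu+q)_B=0$ define an affine function of $\psi$ with linear part $P_A$. It agrees with $S_q$ on the closed polyhedron where $u_B\ge\psi_B$ and $(Mu+q)_A\ge0$. These polyhedra cover $\mathbb R^n$. Divide the segment from $\psi$ to $\psi'$ into finitely many pieces, each lying in one polyhedron, and add the estimates. □

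For an $M$-matrix we write throughout

$$K=M^{-1},\qquad g_a=K_{aa},\qquad \Delta=\operatorname{diag}(g_1,\dots,g_n).$$

Since $(MK)_{aa}=1$, we have $g_a\ge1/M_{aa}$.

**Lemma 2.2.** *Let $M$ be an $M$-matrix. Then*

1. *$P_A\ge0$, and $M\varphi\ge0$ implies $0\le P_A\varphi\le\varphi$;*
2. *if $a\in A\subseteq A'$, then $P_{A'}e_a\le P_Ae_a\le Ke_a/g_a$.*

*Proof.* If $y_A\ge0$ and $(My)_B\ge0$, then $M_{BB}y_B\ge-M_{BA}y_A\ge0$, so $y\ge0$. Applying this principle to $P_Ae_a$ and to $\varphi-P_A\varphi$ proves (1), since $\varphi=KM\varphi\ge0$. Applying it with the set $A'$ to $P_Ae_a-P_{A'}e_a$ proves the first inequality in (2). The second follows from the first, because $P_{\{a\}}e_a=Ke_a/g_a$. □

## 3. MSM Iteration Method

Let $M$ be an $H_+$-matrix with diagonal part $D$. Whenever the method is discussed, we make the following assumption.

**(H)** The splittings $M=F_s-G_s$ $(s=1,\dots,\varsigma)$ are $H$-compatible, that is, $\langle M\rangle=\langle F_s\rangle-|G_s|$. The weights $E_s\ge0$ are diagonal with sum $I$, the matrix $\Omega\ge D$ is diagonal, and $r>0$.

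We state the method of Ref. [13] with $j_k$ inner steps in the $k$th outer step.

**Method 3.1 (MSM).** Choose $u^0\in\mathbb R^n$, and perform the following for $k=0,1,\dots$

*Step 1.* Set $x^{0,k}=\frac r2\big(u^k-\Omega^{-1}(Mu^k+q)-m(u^k)\big)$.

*Step 2.* For $j=0,\dots,j_k-1$, compute
$$x^{j+1,k}=\sum_{s=1}^{\varsigma}E_s(\Omega+F_s)^{-1}\Big[G_sx^{j,k}+(\Omega-M)|x^{j,k}|-rMm(u^k)-rq\Big].$$

*Step 3.* Set $u^{k+1}=\frac1r\big(|x^{j_k,k}|+x^{j_k,k}\big)+m(u^k)$.

The inner error is controlled by

$$\Phi=\sum_{s=1}^{\varsigma}E_s(\Omega+\langle F_s\rangle)^{-1}\big(|G_s|+|\Omega-M|\big),\qquad \varepsilon_j=\big\|\,\Phi^j\,|I-\Omega^{-1}M|\,\big\|.$$

The next lemma is essentially the estimate of Bai & Zhang [2].

**Lemma 3.1.** *Under (H), we have $\varepsilon_j\to0$. Moreover, $\bar u=S_q(m(u^k))$ satisfies*
$$\|u^{k+1}-\bar u\|\le\varepsilon_{j_k}\|u^k-\bar u\|.$$

*Proof.* Compatibility forces $\operatorname{diag}(F_s)\ge D$. With $v=\langle M\rangle^{-1}\mathbf 1>0$ we have $(\Omega+\langle F_s\rangle)v>0$, so $\Omega+F_s$ is an $H_+$-matrix. Since $|\Omega-M|=\Omega-\langle M\rangle$,

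$$\Phi=I-2\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}\langle M\rangle. \tag{3.1}$$

Hence $\Phi\ge0$ and $\Phi v<v$, which gives $\rho(\Phi)<1$.

Put $\bar x=\frac r2\big(\bar u-\Omega^{-1}(M\bar u+q)-m(u^k)\big)$. By complementarity,
$$|\bar x|+\bar x=r(\bar u-m(u^k)),\qquad \Omega(|\bar x|-\bar x)=r(M\bar u+q).$$
It follows that $\bar x$ is a fixed point of Step 2, so $|x^{j,k}-\bar x|\le\Phi^j|x^{0,k}-\bar x|$. Finally,
$$x^{0,k}-\bar x=\tfrac r2(I-\Omega^{-1}M)(u^k-\bar u),\qquad |u^{k+1}-\bar u|\le\tfrac2r|x^{j_k,k}-\bar x|.\qquad\square$$

## 4. Convergence Theory

We first identify $1/\Gamma(M)$ as the exact threshold for $\|N\|$.

**Theorem 4.1.** *Let $M$ be an $H_+$-matrix, and let $m$ have a majorant $N$ with $\theta:=\|N\|\,\Gamma(M)<1$. Then (1.1) has a unique solution $u^*$. Under (H),*
$$\|u^{k+1}-u^*\|\le\big(\theta+(1+\theta)\varepsilon_{j_k}\big)\|u^k-u^*\|.$$
*In particular, there is $j_*$, independent of $q$ and $u^0$, such that Method 3.1 converges linearly to $u^*$ whenever all $j_k\ge j_*$.*

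*Proof.* By (1.2) and Lemma 2.1, $S_q\circ m$ is a contraction with factor $\theta$. For $\bar u$ as in Lemma 3.1, we therefore have
$$\|\bar u-u^*\|\le\theta\|u^k-u^*\|,\qquad \|u^k-\bar u\|\le(1+\theta)\|u^k-u^*\|.$$
That lemma completes the proof. □

The same proof works with the Euclidean Lipschitz constant of $m$ in place of $\|N\|$.

**Theorem 4.2.** *Let $M$ be a non-diagonal $H_+$-matrix and $\Gamma=\Gamma(M)$. For each of the following properties, there are a vector $q$ and an affine map $m$ with such a majorant $N$ for which (1.1) has infinitely many solutions:*

*(a) $\|N\|=1/\Gamma$;*

*(b) $N^2=0$, and hence $\rho(N)=0$;*

*(c) $N$ is symmetric and $\rho(N)=(\Gamma^2-1)^{-1/2}$.*

*Consequently,*
$$\Gamma^{-1}\le\lambda_*(M)\le(\Gamma^2-1)^{-1/2}. \tag{4.1}$$

*Proof.* Choose $A$ and a unit vector $y$ supported on $A$ such that $z=P_Ay$ has norm $\Gamma$. Then $b=z-y$ is supported on $B$, we have $\|b\|^2=\Gamma^2-1$, and $Mz$ is supported on $A$. For any $c$ with $c^Tz=1$, put
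$$m(u)=y\,c^Tu-\mathbf 1_B,\qquad q=\mathbf 1_A.$$
At $u=tz$ we get $u-m(u)=tb+\mathbf 1_B$ and $Mu+q=tMz+\mathbf 1_A$. These vectors have disjoint supports and are nonnegative for small $|t|$. Thus all such $tz$ solve (1.1).

A majorant is $N_0=|y||c|^T$. The choice $c=z/\Gamma^2$ gives (a), and $c=b/\|b\|^2$ gives (b). For the latter choice, $N_0+N_0^T$ is a symmetric majorant with nonzero eigenvalues $\pm1/\|b\|$, which gives (c). Theorem 4.1 now yields (4.1). □

**Remark 4.1.** Ref. [13] takes $m$ to be invertible, but this does not alter the thresholds. If $c^Tz=1$ and $0<c^Ty<1$, replace $yc^T$ by $C=\epsilon I+(y-\epsilon z)c^T$ with $0<\epsilon<1$. Then $Cz=y$, so the solutions persist. The eigenvalues of $C$ are $\epsilon$ and $c^Ty$, so both $m$ and $I-m$ are invertible. Each matrix $yc^T$ used above is a limit of such matrices $C$. In particular $\rho(|C|)$ can be arbitrarily small, and the uniqueness assertion in Theorem 4.2 of Ref. [13] fails as stated for every non-diagonal $H_+$-matrix.

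The maximum in (2.1) runs over $2^n$ sets, and our main task is to evaluate it. For an $M$-matrix, define

$$R(M)=\inf\big\{\tau:\ M\varphi\ge0\ \text{ and }\ K^T\varphi\le\tau\Delta\varphi\ \text{ for some }\varphi>0\big\}. \tag{4.2}$$

By homogeneity we may require $\varphi\ge\mathbf 1$. For fixed $\tau$ this is a linear feasibility problem. Moreover $R(M)\ge1$, and $\varphi=K\mathbf 1$ supplies an upper bound. For rational $M$, bisection therefore approximates $R(M)$ to any prescribed accuracy in polynomial time.

**Lemma 4.1.** *Let $M$ be an $M$-matrix and suppose that $f=M\varphi\ge0$.*

*(1) If $\varphi>0$, then for all $A$ and $y$,*
$$\|P_Ay\|^2\le\sum_{a\in A}\frac{(K^T\varphi)_a}{g_a\varphi_a}\,y_a^2. \tag{4.3}$$

*(2) In all cases,*
$$\|\varphi\|^2\le4\,\Gamma(M)^2\sum_ag_af_a\varphi_a. \tag{4.4}$$

*Proof.* (1) The Cauchy–Schwarz inequality and Lemma 2.2 give
$$(P_Ay)_i^2\le(P_A\varphi)_i\sum_{a\in A}(P_A)_{ia}\frac{y_a^2}{\varphi_a}\le\varphi_i\sum_{a\in A}\frac{K_{ia}}{g_a\varphi_a}\,y_a^2.$$
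Summing over $i$ proves (4.3).

(2) Since $\varphi=Kf$, we have $\varphi_a\ge g_af_a\ge0$. Thus
$$\alpha_a=g_af_a/\varphi_a\in[0,1],$$
where $\alpha_a=0$ if $\varphi_a=0$. Form a random set $A$ by including each index $a$ independently with probability $\alpha_a$. Let $\chi_a$ be the indicator of $a\in A$, and define
$$\tilde f_a=\chi_a\varphi_a/g_a,\qquad y=K\tilde f.$$
Then $\mathbb E\tilde f=f$ and $\mathbb Ey=\varphi$. Since $My$ vanishes outside $A$, we have $y=P_Ay$. Since also $P_Ae_a=0$ for $a\notin A$, this identity reads

$$y=\sum_a\Big(\varphi_a+\sum_{b\ne a}K_{ab}\tilde f_b\Big)P_Ae_a. \tag{4.5}$$

Fix $b\ne a$. When all other indicators are fixed, $P_Ae_a$ is entrywise nonincreasing in $\chi_b$, by Lemma 2.2(2). Independence therefore gives
$$\mathbb E\big[\tilde f_b\,P_Ae_a\big]\le f_b\,\mathbb E[P_Ae_a].$$
Taking expectations in (4.5) and using $\sum_{b\ne a}K_{ab}f_b\le\varphi_a$, we obtain
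$$0\le\varphi\le2\,\mathbb E[P_A\varphi].$$
Jensen's inequality now yields
$$\|\varphi\|^2\le4\,\mathbb E\|P_A\varphi\|^2\le4\Gamma(M)^2\,\mathbb E\sum_{a\in A}\varphi_a^2=4\Gamma(M)^2\sum_ag_af_a\varphi_a.\qquad\square$$

The two estimates meet at a vector that solves an obstacle problem whose obstacle depends on the vector itself.

**Theorem 4.3.** *For every $M$-matrix,*
$$\tfrac14R(M)\le\Gamma(M)^2\le R(M). \tag{4.6}$$
*Neither constant can be improved, even for symmetric $M$-matrices. For every $H_+$-matrix, $\Gamma(M)^2\le R(\langle M\rangle)$.*

*Proof.* The upper bound in (4.6) follows from (4.3).

For the lower bound, fix $\epsilon>0$. On the simplex $\{\varphi\ge0:\mathbf 1^T\varphi=1\}$, consider
$$T(\varphi)=S_0\big(\Delta^{-1}K^T\varphi+\epsilon\mathbf 1\big).$$
This map is continuous by Lemma 2.1, and $T(\varphi)\ge\epsilon\mathbf 1$. Brouwer's theorem, applied to $T(\varphi)/\mathbf 1^TT(\varphi)$, gives a point $\varphi$ of the simplex and $\tau>0$ with $T(\varphi)=\tau\varphi$. By the definition of $S_0$,
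$$\varphi>0,\qquad f:=M\varphi\ge0,\qquad \tau g_a\varphi_a\ge(K^T\varphi)_a+\epsilon g_a,$$
and the last relation is an equality whenever $f_a>0$. In particular, $R(M)\le\tau$. Multiplying by $f_a$ and summing, we find
$$\tau\sum_ag_af_a\varphi_a=(Kf)^T\varphi+\epsilon\sum_ag_af_a\le(1+n\epsilon)\|\varphi\|^2,$$
because $\sum_ag_af_a\le\sum_a\varphi_a=1\le n\|\varphi\|^2$. Together with (4.4), this gives
$$R(M)\le\tau\le4(1+n\epsilon)\Gamma(M)^2.$$
Now let $\epsilon\to0$.

Examples 5.1 and 5.2 below show that the constants are optimal. For an $H_+$-matrix,
$$|M_{BB}^{-1}M_{BA}|\le\langle M_{BB}\rangle^{-1}|M_{BA}|,$$
so (2.1) gives $\Gamma(M)\le\Gamma(\langle M\rangle)$. □

**Corollary 4.1.** *Let $M$ be an $H_+$-matrix, and let $m$ have a symmetric majorant $N$ with*
$$\rho(N)^2\,R(\langle M\rangle)<1.$$
*Then the conclusions of Theorem 4.1 hold. If $M$ is an $M$-matrix with $R(M)>4$, then*
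$$R(M)^{-1/2}\le\lambda_*(M)\le2\,(R(M)-4)^{-1/2}.$$

*Proof.* Combine Theorems 4.1–4.3. □

An exact analogue of (4.6) that is computable in polynomial time would imply P = NP.

**Proposition 4.1.** *Deciding whether $\Gamma(M)^2$ exceeds a given rational number is NP-hard, even for rational, symmetric, strictly diagonally dominant $M$-matrices.*

*Proof.* Deciding whether a graph has a cut with at least a given number of edges is NP-complete [9]. Add as many isolated vertices as the graph has vertices. The maximum cut size $c^*$ is then attained by a set containing half of the $n$ vertices. Let $W$ be the adjacency matrix, and put
$$X=W+n^3\mathbf 1\mathbf 1^T,\qquad M=I-n^{-10}X.$$
This matrix belongs to the stated class. Since $\|X\|\le2n^4$, uniformly in $A$ we have
$$n^{10}\|M_{BB}^{-1}M_{BA}\|=\|X_{BA}\|+O(n^{-2}).$$

If $|A|\ne n/2$, then $\|X_{BA}\|\le n^3\sqrt{n^2/4-1}+n<n^4/2$. If $|A|=n/2$ and the cut has $c$ edges, put $\beta=n^4/2+2c/n$. Testing with constant vectors and bounding by the Frobenius norm gives
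$$\beta\le\|X_{BA}\|\le\big(n^8/4+2n^3c+c\big)^{1/2}\le\beta+n^{-2}.$$
Hence
$$n^{10}\sqrt{\Gamma(M)^2-1}=n^4/2+2c^*/n+O(n^{-2}),$$
with an absolute implied constant. For large $n$, rational thresholds for $\Gamma(M)^2$ therefore separate consecutive values of $c^*$. □

## 5. Results for Model Problems

All results in this section are analytic. The first two examples settle the constants in (4.6).

**Example 5.1.** Let $M=\operatorname{tridiag}(-1,2,-1)$ have order $n\ge2$, and let $h=1/(n+1)$. Then
$$(K\mathbf 1)_a=\frac{a(n+1-a)}2,\qquad g_a=\frac{a(n+1-a)}{n+1}.$$
Use $\varphi=\mathbf 1$ in (4.2), and note that $P_{\{1,n\}}\mathbf 1=\mathbf 1$. This gives
$$n/2\le\Gamma(M)^2\le R(M)\le(n+1)/2.$$
Thus $\Gamma^2/R\to1$ and $\lambda_*(M)\sim\sqrt{2h}$. The condition number bound of Ref. [17] is only $\sin(\pi h)$.

**Example 5.2.** Let $\epsilon=n^{-1/2}$ and $M=I-\frac{\epsilon}{1+n\epsilon}\mathbf 1\mathbf 1^T$, so that $K=I+\epsilon\mathbf 1\mathbf 1^T$. Summing the inequalities $K^T\varphi\le\tau\Delta\varphi$ shows that $R(M)\ge(1+n\epsilon)/(1+\epsilon)$. If $|A|=k$, every entry of $-M_{BB}^{-1}M_{BA}$ equals $\epsilon/(1+k\epsilon)$. Therefore
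$$\Gamma(M)^2=1+\max_k\frac{(n-k)k\epsilon^2}{(1+k\epsilon)^2}\le1+\frac{n\epsilon}4.$$
In view of (4.6), $\Gamma^2/R\to1/4$.

We now turn to the main model problem. Fix a nonempty bounded open convex set $\mathcal D\subset\mathbb R^d$, $d\ge2$. Let $M_h$ be indexed by $\mathcal D\cap h\mathbb Z^d$, with diagonal entries $2d$, entries $-1$ between nearest neighbours, and zeros elsewhere. Let $\mu$ be its smallest eigenvalue.

Consider the continuous-time random walk on $h\mathbb Z^d$ that jumps to each neighbour at rate one. Its return probability is
$$p(t)=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2t(1-\cos\xi)}\,d\xi\Big)^d\sim(4\pi t)^{-d/2}\qquad(t\to\infty).$$
Put $\gamma(T)=\int_0^Tp(t)\,dt$. As $T\to\infty$,

$$\gamma(T)\sim\frac{\log T}{4\pi}\quad(d=2),\qquad \gamma(T)\to c_d<\infty\quad(d\ge3). \tag{5.1}$$

Here $c_d$ is the lattice Green function at the origin, and $c_3=0.2527\ldots$ is given by Watson's integral [10].

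**Theorem 5.1.** *As $h\to0$,*
$$\lambda_*(M_h)\sim\frac1{\Gamma(M_h)}\sim
\begin{cases}\sqrt{\dfrac{2\mu}{\pi}\log\dfrac1h}\,,& d=2,\\[2ex] 2\sqrt{c_d\,\mu}\,,& d\ge3.\end{cases}$$

*Proof.* Write $M=M_h$, $\Gamma=\Gamma(M_h)$, $\gamma_h=\gamma(h^{-2})$ and $\delta=(\log(1/h))^{-2}$. We shall prove that

$$\Gamma^2\sim\frac1{4\mu\gamma_h}\to\infty. \tag{5.2}$$

The theorem then follows from (4.1) and (5.1).

*Step 1: a barrier.* Given a grid point $a$, take a supporting hyperplane of $\mathcal D$ at a boundary point nearest to $a$. Let $s(x)$ be $h$ plus the signed distance to this hyperplane, counted positive in $\mathcal D$. Let $\ell=\operatorname{diam}\mathcal D+2h$. The function $z=s(\ell-s)/(2h^2)$ is nonnegative at the grid points of $\mathcal D$ and at all their lattice neighbours. Its full $(2d+1)$-point difference equals one, so $Mz\ge\mathbf 1$. Hence

$$(K\mathbf 1)_a\le z(a)\le\frac{\ell\,(\operatorname{dist}(a,\partial\mathcal D)+h)}{2h^2}. \tag{5.3}$$

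In particular, $1/\mu=\rho(K)=O(h^{-2})$. Since $\mathcal D$ contains a cube, eigenvalue interlacing also gives $\mu=O(h^2)$. Thus $\mu\gamma_h\to0$.

*Step 2: the lower bound for $\Gamma$.* The matrix $e^{-tM}$ is the transition matrix of the walk killed on leaving $\mathcal D$. Therefore $(e^{-tM})_{aa}\le p(t)$. For $t\ge h^{-2}$, the spectral theorem gives
$$(e^{-tM})_{aa}\le e^{-\mu(t-h^{-2})}p(h^{-2}).$$
Integrating over $t$, we obtain
$$\max_ag_a\le\gamma_h+p(h^{-2})/\mu=\gamma_h+O(h^{d-2})=(1+o(1))\gamma_h.$$
Apply (4.4) to a nonnegative eigenvector $\varphi$ with $f=\mu\varphi$. This yields
$$\Gamma^2\ge\frac1{4\mu\max_ag_a}\ge\frac{1-o(1)}{4\mu\gamma_h}.$$

*Step 3: decomposition of an extremal vector.* Since $P_A\ge0$, there are a set $A$ and a unit vector $y\ge0$ with $\|P_Ay\|=\Gamma$. Put $u=S_0(y)$ and $f=Mu\ge0$. Lemma 2.2 gives $u\ge P_Au\ge P_Ay\ge0$, so $\Gamma\le\|u\|$. By complementarity, $u_a=y_a$ whenever $f_a>0$.

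Call a grid point *interior* if its distance from $\partial\mathcal D$ is at least $\delta$. Write $f=f'+f''$, where $f'$ is the restriction of $f$ to the interior points. Then $u=u'+u''$, with $u'=Kf'\ge0$ and $u''=Kf''\ge0$.

Let $A''$ be the support of $f''$. Since $u''\le y$ on $A''$, we have $u''=P_{A''}u''\le P_{A''}y$. Apply (4.3) with $\varphi=\mathbf 1$, and use (5.3) and $g_a\ge1/(2d)$. We get

$$\|u''\|^2=O(\delta h^{-2})=o\big(1/(\mu\gamma_h)\big). \tag{5.4}$$

*Step 4: the interior part.* Put $\sigma=h^2/\delta^2$ and $K_\sigma=(M+\sigma I)^{-1}$. Both $K_\sigma$ and $K-K_\sigma=\sigma KK_\sigma$ are entrywise nonnegative. Let $\eta$ be the minimum of $(K_\sigma)_{aa}$ over the interior points. Whenever $f'_a>0$,
$$y_a\ge u'_a\ge\eta f'_a+\big((K-K_\sigma)f'\big)_a.$$
The square of a sum of two numbers is at least four times their product. Summing over the support of $f'$, and using $f'=Mu'$, we find

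$$1\ge4\eta\,f'^T(K-K_\sigma)f'=4\eta\sigma\,u'^TM(M+\sigma I)^{-1}u'\ge\frac{4\eta\sigma\mu}{\sigma+\mu}\,\|u'\|^2. \tag{5.5}$$

It remains to estimate $\eta$. Let $T=\delta^3/h^2$, and start the free walk $X_t$ at an interior point $a$. Since $\mathbb E\|X_T-a\|^2=2dTh^2$, Doob's inequality bounds the probability of leaving $\mathcal D$ by time $T$ by $2d\delta$. Apply the strong Markov property at the first return to $a$ after leaving. The expected time spent at $a$ after leaving and before $T$ is then at most $2d\delta\,\gamma(T)$. As $\sigma T=\delta$,
$$(K_\sigma)_{aa}\ge e^{-\delta}\int_0^T(e^{-tM})_{aa}\,dt\ge e^{-\delta}(1-2d\delta)\,\gamma(T).$$
By (5.1) we have $\gamma(T)\sim\gamma_h$, so $\eta\ge(1-o(1))\gamma_h$. Since $\mu/\sigma\to0$, (5.5) gives
$$\|u'\|^2\le\frac{1+o(1)}{4\mu\gamma_h}.$$
Combining this with (5.4), the inequality $\Gamma\le\|u'\|+\|u''\|$ and Step 2 proves (5.2). □

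**Example 5.3.** Let $M$ be the five-point matrix of order $\nu^2$ from Example 5.1 of Ref. [13], and let $h=1/(\nu+1)$. Here $\mu=8\sin^2(\pi h/2)$ and $\kappa=\cot^2(\pi h/2)$.

The condition in Theorem 4.2 of Ref. [13] is
$$\Big(1+\frac{2\rho(\Psi)}{1-\rho(\Phi)}\Big)\rho(N)<1,\qquad \Psi=\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}|M|.$$
Take the block splittings of that paper and $\Omega=4I$. The diagonal entries of $\Psi$ are at least $1/2$, so $\rho(\Psi)\ge1/2$. The positive eigenvector $\varphi$ of $M$ satisfies $(4I+F_s)\varphi\ge4\varphi$, so (3.1) gives $\Phi\varphi\ge(1-\mu/2)\varphi$. The condition therefore forces $\rho(N)<\mu/2$. With $\Omega=D$, the criterion in Theorem 4.4 of Ref. [12] for a related single-loop method requires $\langle M\rangle-DN$ to be an $M$-matrix. For $N=\lambda I$ this also forces $\lambda=O(h^2)$.

Table 1: Admissible $\rho(N)$ for the five-point matrix and symmetric $N$, as $h\to0$.

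| Criterion | Bound on $\rho(N)$ |
|---|---|
| Li & Hong [13], block splittings, $\Omega=4I$ | at most $4\sin^2(\pi h/2)\sim\pi^2h^2$ |
| Nesterov & Scrimali [15] | $\tan^2(\pi h/2)\sim\pi^2h^2/4$ |
| Wachsmuth [17] | $\sin(\pi h)\sim\pi h$ |
| Theorem 5.1 (asymptotically exact) | $(2+o(1))\,h\sqrt{\pi\log(1/h)}$ |

For any fixed $\epsilon\in(0,1)$ and small $h$, Theorem 4.1 thus applies to all symmetric majorants with $\rho(N)\le(2-\epsilon)h\sqrt{\pi\log(1/h)}$. With $2+\epsilon$ in place of $2-\epsilon$, the problem can have infinitely many solutions. The random contact set behind this failure is very sparse. Its expected size is $\mu\sum_ag_a\le(\pi+o(1))\log(1/h)$, out of about $h^{-2}$ grid points.

For the seven-point matrix on the unit cube, Theorem 5.1 gives $\lambda_*\sim2\pi\sqrt{3c_3}\,h\approx5.47\,h$. The condition number bound is again $\sin(\pi h)$.

## 6. Conclusion

For a non-diagonal $H_+$-matrix, the spectral radius of an arbitrary majorant cannot certify unique solvability, whereas its spectral norm does so exactly below $1/\Gamma(M)$. Under (H), the MSM method converges throughout this range when enough inner steps are taken. For every $M$-matrix this threshold lies between $R(M)^{-1/2}$ and $2R(M)^{-1/2}$, and for difference Laplacians on bounded convex domains we have found its leading term. For $H_+$-matrices with general sign patterns, our computable estimate is only one-sided. We do not know whether a polynomial-time estimate within a constant factor exists for that class.
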